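\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{Sharp Relaxation Times for Gibbs Sampling\\ of Singular Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A mixture model with more components than the data require is singular. Its learning dynamics can stall near the singularities, and might also be trapped far from the truth. We determine the combined cost of these effects for the standard Gibbs samplers of Dirichlet process mixtures. Let $n$ observations come from any fixed finite Gaussian location mixture, in any dimension and without a separation condition, and let the prior on the means have compact support. We prove that the relaxation time is of exact order $n$ sweeps, so the samplers mix in polynomial time from every initialization. The lower bound is attained at the overlap singularity. The upper bound follows from a Poincar\'e inequality in the complete-data Fisher metric whose constant does not depend on $n$. Its proof uses a relative reparameterization that removes all redundant components at once. For arbitrary bounded data and the conjugate Gaussian prior we also obtain a polynomial bound on the line and a quasi-polynomial bound in every dimension.
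\end{abstract}

\section{Introduction and Problem Setup}

When different parameters describe the same distribution, learning can spend a long time near the set where identifiability fails \cite{watanabe,wei}. Esser and Nielsen \cite{EN} study this slowdown locally, for gradient methods on models with two components. The underlying question is global: \emph{how long does learning take in a singular model, from an arbitrary starting point and with arbitrarily many redundant components, and are the singularities the main obstacle?} We answer it for Bayesian learning of Gaussian mixtures.

\noindent\textbf{Singular Models.} Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I_d)$. For a finite discrete measure $G=\sum_c g_c\delta_{\theta_c}$ write $|G|=\sum_cg_c$ and $p_G=\sum_c g_c\varphi_{\theta_c}$. We model observations $x_1,\dots,x_n$ as independent draws from $p_\rho$, where $\rho$ has the Dirichlet process prior with concentration $\alpha>0$ and base distribution $H$. This is the limit $k\to\infty$ of a $k$-component Gaussian mixture model (GMM) with $\mathrm{Dirichlet}(\alpha/k,\dots,\alpha/k)$ weights. Every finite mixture is a singular point of the model. Components can share a mean (\emph{overlap}) or have zero weight (\emph{elimination}).

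\noindent\textbf{Learning Dynamics.} The component labels of the observations induce a partition $z$ of $\{1,\dots,n\}$. Its posterior is
\begin{equation}\label{eq:post}
\Pi(z)\propto V(z):=\prod_{A\in z}\alpha\,(|A|-1)!\,M(A),\qquad M(A)=\int\prod_{i\in A}\varphi_\theta(x_i)\,H(d\theta).
\end{equation}
The \emph{collapsed Gibbs sampler} \cite[Algorithm 3]{neal}, in random scan form, picks $i$ uniformly and redraws $z$ given its restriction $z_{-i}$ to the other observations. We call $n$ such updates a sweep. One sweep of the \emph{blocked Gibbs sampler}, the untruncated form of \cite{IJ}, draws $\rho$ given $z$ and then $z$ given $\rho$. The two Dirichlet forms are
\[
\cE_\col(f)=\frac1n\sum_{i=1}^n\E\Var(f\mid z_{-i}),\qquad \cE_\blk(f)=\E\Var(f\mid\rho).
\]
The \emph{relaxation times} $T_\col$ and $T_\blk$ are the inverse spectral gaps $\sup_f\Var_\Pi(f)/\cE(f)$.

\noindent\textbf{Relative Reparameterization.} As in \cite{EN}, we describe overlapping components relative to a reference component. Here this is a tool of the analysis, and the samplers are unchanged. Near each true mean we choose a reference component at random and transfer the weight of the others to it. At the same time we shrink its offset and translate the others together. The errors in the first two moments then decrease almost linearly, and the Jacobian of the map does not depend on the number of redundant components.

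\noindent\textbf{Contributions.} Section~\ref{sec:gmm} gives the exact order of both relaxation times for GMMs and identifies a slowest mode. Section~\ref{sec:gen} gives a bound for arbitrary kernels and arbitrary data. Section~\ref{sec:fim} states the inequality in the Fisher metric from which the sharp upper bound follows. All proofs are in the appendix.

\section{Gaussian Mixture Models}\label{sec:gmm}

In this section and in Section~\ref{sec:fim} we make the following assumption.

\textbf{(A)} The data are i.i.d.\ from $p^\star=p_{G^\star}$, where $G^\star=\sum_{j=1}^m w_j\delta_{\theta_j^\star}$ is a probability measure with positive weights and distinct atoms in the interior of a compact box $\Theta\subset\mathbb R^d$. The distribution $H$ has a density on $\Theta$ that is smooth and positive near each $\theta_j^\star$.

The uniform prior on $\Theta$ is an example. The numbers $d,m\ge1$ and $\alpha>0$ are arbitrary, and the samplers do not know $m$. Fix $\delta>0$. \emph{With high probability} means with probability at least $1-\delta$ over the data, for every sufficiently large $n$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $G^\star,\Theta,H,\alpha,\delta$ but not on $n$.

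\begin{theorem}[\textbf{Relaxation time of the Gibbs samplers}]\label{th:main}
Under (A), with high probability,
\[
c\,n^2\ \le\ T_\col\ \le\ n\,T_\blk\ \le\ C\,n^2 .
\]
From every initial partition, either sampler is within $\epsilon$ of $\Pi$ in total variation after $Cn\,(n\log n+\log(1/\epsilon))$ sweeps.
\end{theorem}

The exponent depends neither on the dimension nor on the number or positions of the true components. The lower bound comes from partitions in which a true component is shared by two large clusters. Let $W(z)$ be the size of the $(m+1)$-th largest block of $z$ divided by $n$, or zero if there is no such block.

\begin{theorem}[\textbf{Mass of the overlap singularity}]\label{th:mass}
Under (A) there is $w_0>0$ such that, for each fixed $w\in(0,w_0]$, with high probability $\Pi(W\ge w)\asymp n^{-d/4}$. The constants may depend on $w$.
\end{theorem}

\begin{remark}[Attractor behavior]
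One update changes $W$ by at most $1/n$, and Theorem~\ref{th:mass} gives comparable mass to a whole range of levels of $W$. A function of $W$ therefore needs order $n^2$ updates to decorrelate. By Theorem~\ref{th:main}, no other observable is slower by more than a constant factor. In particular, clusters that merge several true components cause no larger slowdown.
\end{remark}

\begin{remark}[Finite mixtures]
With $k\ge n^2$ components and $\mathrm{Dirichlet}(\alpha/k,\dots,\alpha/k)$ weights, $V(z)$ is multiplied by
\[
\prod_{l<|z|}\Big(1-\frac lk\Big)\prod_{A\in z}\prod_{1\le l<|A|}\Big(1+\frac{\alpha}{kl}\Big)\in[\tfrac12,e^\alpha].
\]
Both $\Var_\Pi f$ and $\E\Var(f\mid z_{-i})$ are infima of integrals of squares, so they change by bounded factors. Hence $T_\col\asymp n^2$ for these finite mixtures too.
\end{remark}

\section{General Mixture Models}\label{sec:gen}

We now drop (A). The data are arbitrary, $\varphi_\theta$ is any positive kernel with finite $M(A)$, and $H$ is any non-atomic base distribution. The relaxation time is controlled by the number of components needed to nearly maximize the likelihood.

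\begin{theorem}[\textbf{Relaxation time for arbitrary data}]\label{th:gen}
Let $q=\sum_{j=1}^m w_j\varphi_{\theta_j}$ be any $m$-component mixture. Let $\Delta\ge0$ and $B\ge1$ satisfy
\[
\sup_\theta\sum_{i=1}^n\frac{\varphi_\theta(x_i)}{q(x_i)}\le n+\Delta,
\qquad \prod_{i\in A}\varphi_{\theta_j}(x_i)\le B\,M(A)\quad\text{for all $j$ and $A$}.
\]
Then $T_\col\le16\,n^4(en)^\alpha e^{\Delta}\big(2n^2B\max\{1,1/\alpha\}\big)^m$.
\end{theorem}

\begin{corollary}[\textbf{Conjugate Gaussian prior}]\label{cor:conj}
Take the Gaussian kernel and $H=\mathcal N(0,\sigma^2I_d)$. For every data set with $n\ge2$ and $\max_i|x_i|\le D$,
\[
\log T_\col\le C(1+D^2)(D^2+\log n)\ \text{ if } d=1,\qquad \log T_\col\le C(D^2+\log n)^{d+1}\ \text{ for all } d,
\]
where $C$ depends only on $d,\alpha,\sigma$.
\end{corollary}

The bound is polynomial for all bounded data on the line. It is quasi-polynomial in every dimension for sub-Gaussian data, where $D^2=O(\log n)$, whether or not the model is correct.

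\section{Geometry of the Fisher Information Matrix}\label{sec:fim}

The Fisher information of an observation degenerates at an overlap. The Fisher information of an observation \emph{together with its label} does not. It defines the speed and gradient
\[
|\dot G|^2=\sum_c\Big(\frac{\dot g_c^2}{g_c}+g_c|\dot\theta_c|^2\Big),\qquad
|\nabla F|^2=\sum_c\Big(g_c(\partial_{g_c}F)^2+\frac{|\nabla_{\theta_c}F|^2}{g_c}\Big).
\]
We regard $G$ as the unordered list of its atoms and discard atoms of weight zero.

A path with finite positive mass is \emph{admissible} if each $\sqrt{g_c}$ is absolutely continuous, each $\theta_c\in\Theta$ is locally absolutely continuous where $g_c>0$, and $|\dot G|$ is integrable. Thus a mean may jump when its weight is zero. A bounded measurable function $F$ of $G/|G|$ is \emph{regular} if it is $C^1$ in the parameters of any finitely many atoms, and along every admissible path it is absolutely continuous and obeys the chain rule almost everywhere.

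\noindent\textbf{Intrinsic Aspects.} Let $P$ be the law of $G=t\rho$, where $\rho$ is drawn from the posterior and $t$ is an independent Gamma variable with shape $n+\alpha$ and rate $n$. The factor $t\approx1$ only removes the constraint that the weights sum to one.

\begin{theorem}[\textbf{Uniform Poincar\'e inequality}]\label{th:poinc}
Under (A), with high probability, every regular $F$ satisfies $\Var_PF\le C\int|\nabla F|^2\,dP$.
\end{theorem}

The form $n^{-1}\int|\nabla F|^2dP$ is the energy of natural gradient Langevin dynamics for the average log-likelihood in this metric. On regular functions its gap is therefore at least $c/n$.

\noindent\textbf{Algorithmic Aspects.} The next statement transfers this gap to the Gibbs samplers.

\begin{theorem}[\textbf{Comparison with one sweep}]\label{th:comp}
Under (A), with high probability, for every function $f$ of the partition, $F(G)=\E[f(z)\mid G]$ is regular and $\int|\nabla F|^2dP\le Cn\,\cE_\blk(f)$.
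\end{theorem}

By this comparison and the lower bound in Theorem~\ref{th:main}, the constant in Theorem~\ref{th:poinc} cannot tend to zero with $n$.

\section{Discussion and Related Work}

Petrone, Roberts and Rosenthal \cite{PRR} bounded convergence rates of Gibbs samplers for nonparametric mixtures, with bounds that deteriorate rapidly in $n$. Concern that single-site updates become trapped motivated split--merge samplers \cite{JN}. With a fixed number of components, Tosh and Dasgupta \cite{TD} proved exponential lower bounds on particular data sets. Mou et al.\ \cite{mou} obtained polynomial mixing for a modified random walk on a tempered symmetric two-component posterior. See \cite{clus} for a recent account of rapid and slow mixing in latent variable models. The order $n^2$ is known when the likelihood is constant, so that the sampler is a P\'olya urn chain \cite{KZ,AZ}. We know of no earlier polynomial bound for the unmodified samplers with a general Gaussian mixture as the truth.

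For deterministic dynamics, global convergence of overparameterized (gradient) EM is known under separation \cite{zhou} and, at the population level, on the line \cite{uniEM}. Langevin dynamics near degenerate sets of minimizers in a fixed finite dimension is studied in \cite{gong,larsson,WZ}. Our proofs do not use the convergence rates stated in \cite{EN}.

Several ideas are borrowed. Reference and difference coordinates appear in \cite{wei,EN}, and moment-preserving merges in \cite{RG}. Adding an atom in a direction of ascent is the vertex direction step for mixture likelihoods \cite{lindsay}. Lemma~\ref{lem:lik} is a form of strong identifiability \cite{chen}, and related bounds uniform in the number of components appear in \cite{ZV}. The inequality for the Gamma process in Lemma~\ref{lem:core} is known; compare \cite{stannat}. The link between data augmentation and missing information is classical \cite{SR}. Theorem~\ref{th:gen} uses the method of random canonical paths \cite{sinclair}.

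The results have limits. The constants in Theorem~\ref{th:main} are not explicit and may be very large in high dimension, so split--merge moves can still help in practice. The sharp order is proved for known covariance and a compactly supported prior. It concerns the relaxation time; the worst-case mixing time is only located between order $n$ and order $n^2\log n$ sweeps.

\emph{In summary, when redundant components are always available, Bayesian learning of a fixed Gaussian mixture has no exponentially deep traps. Its relaxation time is of order $n$ sweeps, and this order is attained by diffusion along the overlap singularity.}

\appendix
\section{Proofs}

The sharp upper bound treats three regions. Far from $G^\star$, adding one atom increases the likelihood exponentially (Lemma~\ref{lem:far}). On a small core the posterior is comparable to a product measure (Lemma~\ref{lem:core}). Everything else is transported to the core by the relative reparameterization (Lemma~\ref{lem:near}). We prove these lemmas first and then the theorems.

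\noindent\textbf{The reference measure.} The Gamma process $\Gamma$ is the random measure whose atoms $(g,\theta)$ form a Poisson process with intensity $\alpha g^{-1}e^{-g}dg\,H(d\theta)$. Let $\LL$ be its law multiplied by $e^{|G|}$. In the variables $t=|G|$ and $G/|G|$, the measure $\LL$ is proportional to the product of $t^{\alpha-1}dt$ and the Dirichlet process. Hence
\[
P(dG)\propto e^{-U(G)}\,\LL(dG),\qquad U(G)=n|G|-\sum_{i=1}^n\log p_G(x_i),
\]
and $U$ is convex. We use three standard facts, valid for measurable $\Phi\ge0$.
\begin{itemize}
\item[(L1)] Mecke's formula \cite[Ch.~4]{LP}:
\[
\int\sum_cg_c\,\Phi(g_c,\theta_c,G-g_c\delta_{\theta_c})\,\LL(dG)=\alpha\iiint\Phi(g,\theta,R)\,dg\,H(d\theta)\,\LL(dR).
\]
\item[(L2)] If $\chi\ge0$ and $\int|\log\chi|\,dH<\infty$, then $\int\Phi(\chi G)\,\LL(dG)=e^{-\alpha\int\log\chi\,dH}\int\Phi\,d\LL$ \cite{TVY}.
\item[(L3)] Applying an $H$-preserving bijection of $\Theta$ to all atoms preserves $\LL$, by the Poisson mapping theorem.
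\end{itemize}

\noindent\textbf{Local coordinates.} Near each $\theta_j^\star$ choose a smooth chart $v$ with $v(\theta_j^\star)=0$ in which $H$ is Lebesgue measure. Such a chart is obtained by integrating the density in the first coordinate. In the charts, $|v|$ denotes the maximum norm. Fix $\varrho>0$ such that the $m$ cubes $\{|v|\le4\varrho\}$ are defined and disjoint, and let $Q_j=\{|v|\le\varrho\}$ in chart $j$. Put
\[
h(\theta)=\min_j|\theta-\theta_j^\star|^2,\qquad \xi(G)=\Big(G(Q_j)-w_j,\ \int_{Q_j}v\,dG\Big)_{j\le m}\in\mathbb R^{m(d+1)}.
\]
Let $\|\cdot\|$ be the norm dual to $C^3(\Theta)$, and let $N(G)=\|G-G^\star\|$. For positive $G$,
\begin{equation}\label{eq:N}
N(G)\ \lesssim\ \|G-G^\star\|_{(C^2)^*}\ \lesssim\ |\xi(G)|+\int h\,dG\ \lesssim\ N(G).
\end{equation}
The middle inequality is Taylor's formula, since the mass outside the $Q_j$ is $\lesssim\int h\,dG$. For the last one, test first against $\prod_j|\theta-\theta_j^\star|^2\asymp h$. Then test against smooth functions that equal $1$ or a coordinate of $v$ on $Q_j$ and vanish on the other cubes.

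Since $\Theta$ is compact, for each multi-index $a$,
\begin{equation}\label{eq:env}
\max_{\Theta}|\partial_\theta^a\varphi_\theta(x)|\le e^{C_a(1+|x|)}\min_\Theta\varphi_\theta(x).
\end{equation}
By Markov's inequality, with high probability $\sum_ie^{C'(1+|x_i|)}\le Cn$ for any fixed $C'$. We use this bound with each application of \eqref{eq:env}. Lemmas~\ref{lem:far}--\ref{lem:near} hold deterministically on the intersection of this event with the event of the next lemma, for large $n$.

\begin{lemma}[Likelihood]\label{lem:lik}
With high probability, all $G,G'$ with mass in $[1/2,2]$ satisfy
\begin{align}
U(G)-U(G^\star)&\ge c\,nN(G)^2-C,\label{eq:U1}\\
|U(G)-U(G')|&\le Cn\big(N(G)+N(G')+n^{-1/2}\big)\|G-G'\|.\label{eq:U2}
\end{align}
\end{lemma}

\begin{proof}
The derivative of $U$ at $G$ is integration against $\psi_G(\theta)=n-\sum_i\varphi_\theta(x_i)/p_G(x_i)$. The function $\psi_{G^\star}$ is a sum of $n$ centered i.i.d.\ terms. By \eqref{eq:env} they have finite second moment in every $L^2$-Sobolev space on $\Theta$. Sobolev embedding and Markov's inequality give $\|\psi_{G^\star}\|_{C^3}\le C\sqrt n$ with high probability. Moreover,
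\[
\psi_G-\psi_{G^\star}=\sum_i\varphi_\theta(x_i)\frac{p_G-p^\star}{p_G\,p^\star}(x_i)
\]
has $C^3$ norm at most $CnN(G)$, by \eqref{eq:env}. Integrating along the segment from $G'$ to $G$ proves \eqref{eq:U2}.

Let $\mathcal K$ be the closure in $(C^3)^*$ of the set of all $(G-G^\star)/N(G)$. That set is bounded in $(C^2)^*$ by \eqref{eq:N}, and $C^3$ embeds compactly in $C^2$. So $\mathcal K$ is a compact subset of the unit sphere. For $\mu\in\mathcal K$ put $p_\mu(x)=\mu(\theta\mapsto\varphi_\theta(x))$. If $p_\mu$ vanished on the unit ball, differentiating $p_\mu/\varphi_0$ at zero would show that $\mu$ annihilates every polynomial times $e^{-|\theta|^2/2}$. These functions are dense in $C^3(\Theta)$, so this is impossible. By compactness, $\inf_{\mathcal K}\int_{|x|\le1}p_\mu^2\,p^\star>0$.

The functions $p_\mu$ are uniformly bounded and uniformly Lipschitz on the unit ball. The uniform law of large numbers thus gives, with high probability and for all $G$,
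\[
\sum_{|x_i|\le1}(p_G-p^\star)^2(x_i)\ge cnN(G)^2.
\]
With $t_i=(p_G/p^\star)(x_i)-1$,
\[
U(G)-U(G^\star)=\int\psi_{G^\star}\,d(G-G^\star)+\sum_i\big(t_i-\log(1+t_i)\big).
\]
Every summand is nonnegative. When $|x_i|\le1$ it is at least $ct_i^2$, because $t_i\le C$. So the right side is at least $cnN(G)^2-C\sqrt nN(G)$, which proves \eqref{eq:U1}.
\end{proof}

\begin{lemma}[Far from the truth]\label{lem:far}
Fix $r_0>0$ and let $S_\infty=\{1/2\le|G|\le2,\ N(G)>r_0\}$. Then $P(S_\infty)\le Ce^{-cn}$, and every regular $F$ satisfies
\[
\int_{S_\infty}F^2dP\le C\int|\nabla F|^2dP+Ce^{-cn}\int F^2dP .
\]
\end{lemma}

\begin{proof}
Let $G\in S_\infty$. By convexity and \eqref{eq:U1}, $\int\psi_G\,d(G^\star-G)\le-cn$. Hence $\int\psi_G\,d(\delta_{\theta_j^\star}-G)\le-cn$ for some $j$. Put $G_s=(1-s)G+s\delta_\theta$. By \eqref{eq:env}, $\psi_G$ is $Cn$-Lipschitz and $\partial_s^2U(G_s)\le Cn$. So there is a constant $\kappa\in(0,1/2)$ such that
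\begin{equation}\label{eq:FW}
U(G_s)\le U(G)-\kappa ns\qquad\text{for }0\le s\le\kappa,\ |\theta-\theta_j^\star|\le\kappa.
\end{equation}
For $s'\in[\kappa/2,\kappa]$ we have
\[
F(G)^2\le2F(G_{s'})^2+2\int_0^\kappa(\partial_sF(G_s))^2ds.
\]
By scale invariance, $\partial_sF(G_s)=(1-s)^{-1}\partial_{g_{\rm new}}F(G_s)$, where $g_{\rm new}=s$ is the weight of the new atom. Average the inequality over $s'$, and over $\theta$ in the ball of \eqref{eq:FW}, which has $H$-measure at least $c$. Integrate it against $e^{-U(G)}\LL(dG)$, and use \eqref{eq:FW} to replace $U(G)$ by $U(G_{s'})$ or $U(G_s)$. By (L2) and (L1), for any nonnegative function $\Phi$ of a measure and one of its atoms,
\[
\iint\!\!\int_0^\kappa\Phi(G_s,{\rm new})\,ds\,H(d\theta)\,\LL(dG)\le\frac{2^\alpha}{\alpha}\int\sum_cg_c\,\Phi(G,c)\,\LL(dG).
\]
The derivative term becomes $\sum_cg_c(\partial_{g_c}F)^2\le|\nabla F|^2$. The other term carries the factor $e^{-\kappa^2n/2}$ and is supported where $\sum_cg_c\le2$. This proves the inequality. Taking $F=1$ bounds $P(S_\infty)$.
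\end{proof}

Fix $b=\min_jw_j/4$. For $a\le b$, the \emph{core} $\cC_a$ is the set of measures
\[
G=\sum_{j=1}^m g_j\delta_{\theta_j}+R,\qquad \theta_j\in Q_j,\quad |\xi(G)|\le n^{-1/2},\quad\int(1+\sqrt n\,h)\,dR\le a .
\]
Every pair $(\xi,R)$ satisfying these two bounds determines exactly one such $G$. Indeed, writing $\xi_j=(\xi_{j0},\xi_{j1})$,
\begin{equation}\label{eq:solve}
g_j=w_j+\xi_{j0}-R(Q_j)\ge w_j/2,\qquad v(\theta_j)=\frac1{g_j}\Big(\xi_{j1}-\int_{Q_j}v\,dR\Big)=O(n^{-1/4}),
\end{equation}
where the last bound is Cauchy--Schwarz. Let $\nu$ be the law of $G$ when $\sqrt n\,\xi$ is uniform on the unit ball and, independently,
\begin{equation}\label{eq:R}
R=\frac{b}{1+|\Gamma|}\cdot\frac{\Gamma}{1+\sqrt n\,h}.
\end{equation}

\begin{lemma}[Core]\label{lem:core}
There is $Z>0$ such that $P\ge cZ\nu$ everywhere and $P\le CZ\nu$ on $\cC_{b/2}$. Every regular $F$ with $\int F\,d\nu=0$ satisfies $\int_{\cC_{b/2}}F^2dP\le C\int|\nabla F|^2dP$.
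\end{lemma}

\begin{proof}
On $\cC_b$ we have $N\lesssim n^{-1/2}$ by \eqref{eq:N} and \eqref{eq:solve}. Hence $U=U(G^\star)+O(1)$ there, by \eqref{eq:U2}. The atoms $(g_j,\theta_j)$ are the only ones of weight greater than $b$. For fixed $R$, the map $(g_j,v(\theta_j))\mapsto\xi_j$ has Jacobian $g_j^d\asymp1$. By (L1) and (L2), $P$ on $\cC_b$ is therefore comparable to a multiple of $d\xi\,\LL(d\tilde R)$, where $\tilde R=(1+\sqrt nh)R$.

Under $\nu$, the measure $\tilde R/|\tilde R|$ is a Dirichlet process. The mass $t=|\tilde R|$ is independent of it, with density proportional to
\[
t^{\alpha-1}\cdot(b-t)^{-\alpha-1}e^{-t/(b-t)}.
\]
The second factor is bounded above on $(0,b)$ and bounded below on $(0,b/2]$. This proves the first claim. For the second it now suffices to show $\Var_\nu F\le C\int|\nabla F|^2d\nu$.

Let $\tilde F$ be $F$ viewed as a function of $(\sqrt n\,\xi,\Gamma)$, and let $\gamma_c$ be the weights of $\Gamma$. The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LP}, Cauchy--Schwarz and Mecke's formula give, for fixed $\xi$,
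\begin{align*}
\Var\tilde F&\le\alpha\,\E\iint\big(\tilde F(\Gamma+g\delta_\theta)-\tilde F(\Gamma)\big)^2\frac{e^{-g}}g\,dg\,dH\\
&\le\alpha\,\E\iint\big(\partial_g\tilde F(\Gamma+g\delta_\theta)\big)^2e^{-g}\,dg\,dH=\E\sum_c\gamma_c(\partial_{\gamma_c}\tilde F)^2 .
\end{align*}
Tensorize this with the Poincar\'e inequality on the unit ball. By the chain rule, it remains to check that
\[
|\dot G|^2\lesssim n|\dot\xi|^2+\sum_c\dot\gamma_c^2/\gamma_c.
\]
Since $(\sum_c\dot\gamma_c)^2\le|\Gamma|\sum_c\dot\gamma_c^2/\gamma_c$, formula \eqref{eq:R} gives $|\dot R|^2\lesssim\sum_c\dot\gamma_c^2/\gamma_c$. The total variation of $\dot R$ is at most $|R|^{1/2}|\dot R|$. So \eqref{eq:solve} gives $|\dot g_j|+|\dot\theta_j|\lesssim|\dot\xi|+|\dot R|$, which completes the check.
\end{proof}

Put $\beta=\alpha+m(d+1)$. For $r=2^in^{-1/2}$ let $S_r=\{r/2<N\le r\}$ if $i\ge1$, and $S_r=\{N\le r\}$ if $i=0$. Write $\lambda=nr^2=4^i$ and $u=1-s$.

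\begin{lemma}[Relative reparameterization]\label{lem:near}
There are constants $r_0,\varepsilon_0\in(0,1/2)$ with the following property. Let $r\le2r_0$ and $s_r=1-\varepsilon_0\lambda^{-1/2}$. For each $G\in S_r$ there is a random admissible path $(G_s)_{0\le s\le s_r}$ from $G$ to $\cC_{b/2}$ such that $|\dot G_s|^2\le C/(su)$ and, for all $\Phi\ge0$,
\begin{equation}\label{eq:dens}
\int_{S_r}\E\,\Phi(G_s)\,P(dG)\le C\,u^{-\beta}e^{-c\lambda s}\int\Phi\,dP .
\end{equation}
\end{lemma}

\begin{proof}
We choose, in this order, a large constant $K$ and small constants $\varepsilon$, $r_0$ and $\varepsilon_0$.

\emph{Step 1: random choices.} By \eqref{eq:N}, the atoms in chart $j$ with $|v|\le K\sqrt r$ have total weight at least $w_j-Cr-C/K^2\ge w_j/2$. Pick one of them with probability proportional to its weight, independently for each $j$. This is the \emph{reference atom}. Denote its weight by $\omega_jw_j$ and its chart position by $\eta_j$. Then $0<\omega_j\le2$. Let $R$ be $G$ without the $m$ reference atoms.

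The shells $\{\varrho<|v|<4\varrho\}$ have $G$-mass $O(r)$. Apply the weak $(1,1)$ maximal inequality to the distribution of $|v|$ on them. It shows that a set of $t\in[2\varrho,3\varrho]$ of length at least $\varrho/2$ satisfies, in all charts,
\begin{equation}\label{eq:cut}
G\big\{\,\big||v|-t\big|\le a\,\big\}\le Cra\qquad\text{for all }0<a<\varrho .
\end{equation}
Pick $t$ uniformly from this set.

\emph{Step 2: the path.} In each chart, omitting the index $j$, define
\[
\omega_s=u\omega+s,\qquad k=\sqrt{\varepsilon+(1-\varepsilon)\frac{\omega}{\omega_s}},\qquad y=s\,\frac{\varepsilon\omega_s+\omega}{k\omega_s+\omega}.
\]
We have $\omega/\omega_s\le2$, so $\sqrt\varepsilon\le k\le\sqrt2$ and $0\le y\le s$. Also $|1-k|\le|1-k^2|\le s/\omega_s$, which gives $\omega|1-uk|\le5s$. The definitions are chosen so that
\begin{equation}\label{eq:alg}
(1-\omega)y=k\omega_s-\omega,\qquad (1-\omega)y^2+2\omega y+uk^2\omega_s-\omega=\varepsilon s .
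\end{equation}
The first identity follows from $k^2\omega_s^2-\omega^2=(\omega_s-\omega)(\varepsilon\omega_s+\omega)$ and $\omega_s-\omega=s(1-\omega)$. It implies $(1-\omega)y^2+2\omega y=y(k\omega_s+\omega)=s(\varepsilon\omega_s+\omega)$. Adding $u(\varepsilon\omega_s+(1-\varepsilon)\omega)-\omega$ gives $\varepsilon(\omega_s-u\omega)=\varepsilon s$, which is the second.

Let $T_s$ translate the cube $[-t,t)^d$ of chart $j$ by $-y_j\eta_j$ modulo $2t$, and fix all points outside these cubes. It preserves $H$. Let
\[
\chi_s=\min\Big\{1,\frac{t-|v|}{s\sqrt r}\Big\}^2\ \text{ on these cubes},\qquad\chi_s=1\ \text{ elsewhere}.
\]
Writing $\delta^j_v$ for the point mass at position $v$ of chart $j$, set $G_0=G$ and
\[
G_s=u\,\chi_s\cdot(T_s)_\#R+\sum_{j=1}^m w_j\,\omega_{j,s}\,\delta^j_{uk_j\eta_j}.
\]
An atom that wraps around a cube has weight zero at that moment. Only atoms that start within $(1+K)s\sqrt r$ of a cube boundary can have wrapped or have $\chi_s<1$ at time $s$. We call them \emph{boundary atoms}. By \eqref{eq:cut} their total weight is $O(sr^{3/2})$. For small $r_0$, none of them starts in a cube $Q_j$.

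Both $k$ and $y/s$ are smooth functions of $\omega/\omega_s\in[0,2]$. The $s$-derivative of this ratio is $O(1/\omega_s)$, and $\omega_s\ge s$. Hence $|\dot y|\lesssim1$, and the reference atoms contribute $O(1/s)$ to $|\dot G_s|^2$. The factor $u$ contributes $O(1/u)$, and the translations contribute $O(r)$. Along a boundary atom, $\sqrt{\chi_s}$ has derivative $O(1/s)$, so $\chi_s$ contributes $O(sr^{3/2}/s^2)$. Thus the path is admissible and $|\dot G_s|^2\le C/(su)$.

\emph{Step 3: the path is almost a segment.} We claim that, with $C$ independent of $\varepsilon$,
\begin{equation}\label{eq:seg}
\|G_s-(uG+sG^\star)\|\le C(\varepsilon+\sqrt r)\,usr .
\end{equation}
Integrate a function $\psi$ with $\|\psi\|_{C^3}\le1$ against the difference. The boundary atoms contribute $O(usr^{3/2})$. So do the other atoms of $R$ outside the $Q_j$, which have total weight $O(r)$ and move by $O(s\sqrt r)$.

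Now fix a chart. Let $\psi_1$ and $\psi_2$ be the gradient and Hessian of $\psi$ at $v=0$. By \eqref{eq:N}, the restriction of $R$ to $Q_j$ has mass $w(1-\omega)+O(r)$, first moment $-w\omega\eta+O(r)$ and second moment $O(r)$. It is translated by $\tau=-y\eta=O(s\sqrt r)$, and
\[
\psi(v+\tau)-\psi(v)=\psi_1\cdot\tau+\tau^\top\psi_2v+\tfrac12\tau^\top\psi_2\tau+O\big(|\tau|(|v|^2+|\tau|^2)\big).
\]
Its contribution is therefore
\[
-uw(1-\omega)y\ \psi_1\cdot\eta+\tfrac{uw}2\big((1-\omega)y^2+2\omega y\big)\,\eta^\top\psi_2\eta+O(usr^{3/2}).
\]
The reference atom and the atom of $G^\star$ contribute $w[\omega_s\psi(uk\eta)-u\omega\psi(\eta)-s\psi(0)]$, which equals
\[
uw(k\omega_s-\omega)\ \psi_1\cdot\eta+\tfrac{uw}2(uk^2\omega_s-\omega)\,\eta^\top\psi_2\eta+O(usr^{3/2}).
\]
To see the last error term, let $\psi_3$ be the remainder after the quadratic Taylor polynomial. It enters as $s\psi_3(uk\eta)+u\omega(\psi_3(uk\eta)-\psi_3(\eta))$, and $\omega|1-uk|\le5s$. By \eqref{eq:alg}, the linear terms cancel and the quadratic terms add up to $\frac12uw\varepsilon s\,\eta^\top\psi_2\eta$. This proves \eqref{eq:seg}.

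For small $\varepsilon$ and $r_0$ it follows that $N(G_s)\le2ur$, so all masses lie in $[1/2,2]$. By convexity and \eqref{eq:U1},
\[
U(uG+sG^\star)\le U(G)-s\big(U(G)-U(G^\star)\big)\le U(G)-c\lambda s+C.
\]
By \eqref{eq:U2} and \eqref{eq:seg}, passing from $uG+sG^\star$ to $G_s$ adds at most $C(\varepsilon+\sqrt r)\lambda s$. Decreasing $\varepsilon$ and $r_0$ if necessary, we obtain
\begin{equation}\label{eq:desc}
U(G_s)\le U(G)-c\lambda s+C .
\end{equation}
At $s=s_r$ we have $u\le\varepsilon_0$ and $ur=\varepsilon_0n^{-1/2}$. The remainder $R'=u\chi_s(T_s)_\#R$ satisfies $|R'|\le2u$ and $\int h\,dR'\lesssim ur$. Also $|\xi(G_s)|\lesssim ur$. So $G_{s_r}\in\cC_{b/2}$ for small $\varepsilon_0$.

\emph{Step 4: the Jacobian.} Put $\tilde\Phi=\Phi\,e^{-U}\mathbf 1_{\{|G|\le2\}}$. By \eqref{eq:desc} it suffices to prove
\[
\int_{S_r}\E\,\tilde\Phi(G_s)\,\LL(dG)\le Cu^{-\beta}\int\tilde\Phi\,d\LL .
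\]
A tuple of reference atoms with weights $g_j=\omega_jw_j$ is chosen with probability at most $C\prod_jg_j$, and $t$ has density at most $2/\varrho$. Applying (L1) $m$ times bounds the left side by
\[
C\int\tilde\Phi\Big(u\chi_s(T_s)_\#R+\sum_j(ug_j+sw_j)\,\delta^j_{uk_j\eta_j}\Big)\,\LL(dR)\prod_jdg_j\,d\eta_j\ dt ,
\]
where $g_j\le2w_j$, $|\eta_j|\le K\sqrt r$ and $t\in[2\varrho,3\varrho]$.

For fixed $(g,\eta,t)$, the maps $T_s$ and $\chi_s$ do not depend on $R$. By (L3) and (L2) we may therefore replace $u\chi_s(T_s)_\#R$ by $R$, at the cost of the factor $u^{-\alpha}\exp(\alpha\int|\log\chi_s|\,dH)\le Cu^{-\alpha}$. Next, $k_j$ depends on $g_j$ but not on $\eta_j$. So the map $(g_j,\eta_j)\mapsto(ug_j+sw_j,\,uk_j\eta_j)$ is injective and triangular, with Jacobian $u(uk_j)^d\ge\varepsilon^{d/2}u^{d+1}$. After this change of variables, (L1) in the reverse direction bounds the integral by $Cu^{-\beta}\int|G|^m\tilde\Phi\,d\LL$. Since $|G|\le2$ on the support of $\tilde\Phi$, the proof is complete.
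\end{proof}

From now on $r_0$ is the constant of Lemma~\ref{lem:near}, and sums over $r$ run over $r=2^in^{-1/2}\le2r_0$. The sets $S_r$ and $S_\infty$ cover $\{1/2\le|G|\le2\}$, whose complement has $P$-measure at most $Ce^{-cn}$.

\emph{Proof Th.~\ref{th:main}.} We use Theorems~\ref{th:mass}, \ref{th:poinc} and \ref{th:comp}, which are proved below from the lemmas.

Given $G$, the labels $c_1,\dots,c_n$ are independent, and $c_i=c$ with probability $g_c\varphi_{\theta_c}(x_i)/p_G(x_i)$. The partition $z_{-i}$ is a function of $c_{-i}$. So the Efron--Stein inequality gives
\[
\cE_\blk(f)\le\sum_i\E\Var(f\mid c_{-i},G)\le n\,\cE_\col(f),
\]
that is, $T_\col\le nT_\blk$. With $F=\E[f\mid G]$, Theorems~\ref{th:poinc} and \ref{th:comp} give
\[
\Var_\Pi f=\cE_\blk(f)+\Var_PF\le(1+Cn)\,\cE_\blk(f).
\]

For the lower bound, let $f$ be the function of $W$ that equals $0$ on $[0,w_0/2]$, equals $1$ on $[w_0,1]$, and is linear in between. One update changes $W$ by at most $1/n$. It changes $f$ only if $W>w_0/2$ before or after the update. Hence, by Theorem~\ref{th:mass},
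\[
\cE_\col(f)\le\Big(\frac2{w_0n}\Big)^2\Pi(W\ge w_0/2)\lesssim n^{-2-d/4},\qquad \Var_\Pi f\ge\Pi(f=1)\,\Pi(f=0)\gtrsim n^{-d/4}.
\]
So $T_\col\ge cn^2$.

Both transition operators are reversible and positive semidefinite. Their total variation distance is therefore at most $\epsilon$ after $\lceil T\log(1/(\epsilon\min\Pi))\rceil$ steps \cite[Ch.~12]{levin}. There are at most $n^n$ partitions, and $V(z)/\prod_i\varphi_0(x_i)$ lies between $e^{-Cn}$ and $n!\,e^{Cn}$. Thus $\log(1/\min\Pi)\le Cn\log n$. \qed

\emph{Proof Th.~\ref{th:mass}.} First, $Z\asymp1$ in Lemma~\ref{lem:core}. The upper bound follows from $P\ge cZ\nu$. For the lower bound, \eqref{eq:dens} at $s=s_r$ gives
\[
\tfrac12\le\sum_rP(S_r)\lesssim\sum_r\lambda^{\beta/2}e^{-c\lambda}P(\cC_{b/2})\lesssim Z.
\]
Let $E_w$ be the event that $G$ has at least $m+1$ atoms of weight at least $w$.

With probability $\gtrsim n^{-d/4}$, the process $\Gamma$ has an atom of weight in $(1,2]$ in $\{h\le n^{-1/2}\}$ and remaining mass at most $1$. By \eqref{eq:R}, $R$ then has an atom of weight at least $b/8$. Hence $P(E_{b/8})\ge cZ\nu(E_{b/8})\gtrsim n^{-d/4}$.

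For the upper bound let $G\in E_w\cap S_r$, and let constants depend on $w$. Some atom of weight at least $w$ is not a reference atom. By \eqref{eq:N} it satisfies $h\le Cr$. If $r$ is below a small constant, this atom lies in some $Q_j$, so the path only translates it and multiplies its weight by $u$. The remainder of $G_{s_r}$ then has an atom of weight at least $w\varepsilon_0\lambda^{-1/2}$ in $\{h\le Cr\}$. Under $\nu$ this requires such an atom of $\Gamma$, which has probability at most $C\lambda^{1/2}r^{d/2}$. By \eqref{eq:dens} and Lemma~\ref{lem:core},
\[
P(E_w\cap S_r)\lesssim\lambda^{(\beta+1)/2+d/4}e^{-c\lambda}\,n^{-d/4}.
\]
The remaining sets $S_r$ have exponentially small mass by \eqref{eq:dens}, and so does $S_\infty$. Summing gives $P(E_w)\lesssim n^{-d/4}$.

Finally, (L1) shows that given $z$, the measure $G$ has one atom for each block $A$, whose weight is Gamma with shape $|A|$ and rate $n$. Its remaining mass is Gamma with shape $\alpha$ and rate $n$. For fixed $a>0$, with conditional probability at least $1-Cne^{-cn}$, every block weight is within $a$ of $|A|/n$ and the remaining mass is at most $a$. Up to exponentially small errors, it follows that $\Pi(W\ge b/16)\ge P(E_{b/8})$ and $\Pi(W\ge w)\le P(E_{w/2})$. Take $w_0=b/16$. \qed

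\emph{Proof Th.~\ref{th:gen}.} For $S\subset\{1,\dots,n\}$ write $p_\rho(x_S)=\prod_{i\in S}p_\rho(x_i)$, and similarly $q(x_S)$. Draw $(\rho,z)$ from the posterior. The average of the numbers $p_\rho(x_i)/q(x_i)$ is at most $1+\Delta/n$. By Maclaurin's inequality, a uniform subset $S$ of any fixed size satisfies $\E[p_\rho(x_S)/q(x_S)\mid\rho]\le e^\Delta$. So for at least half of all orderings of the data, every initial segment $S$ satisfies
\begin{equation}\label{eq:good}
p_\rho(x_S)\le2ne^\Delta q(x_S).
\end{equation}
Choose such an ordering uniformly, and let $S_s$ consist of its first $s$ elements. Independently of everything else, give observation $i$ the new label $j$ with probability $w_j\varphi_{\theta_j}(x_i)/q(x_i)$.

Let $z^s$ partition $S_s$ by the new labels and its complement by $z$, with no block meeting both sets. Then $z^0=z$, the partition $z^n$ is independent of $z$, and consecutive partitions differ in the placement of one observation. Put $J(z)=\sum_i(f(z)-\E[f\mid z_{-i}])^2$, so that $\E_\Pi J=n\cE_\col(f)$. Then
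\begin{equation}\label{eq:flow}
\Var_\Pi f\le\E\big(f(z^0)-f(z^n)\big)^2\le2n\sum_{s=0}^{n-1}\E\big[J(z^s)+J(z^{s+1})\big]\le4n^3\Lambda\,\cE_\col(f),
\end{equation}
where $\Lambda=\max_{s,\zeta}\Pr(z^s=\zeta)/\Pi(\zeta)$.

Fix $s$ and $\zeta$. There are at most $(n+1)^m$ ways to specify which block $A_j$ of $\zeta$, possibly none, carries each new label $j$. Fix one with $|S|=s$, where $S=\bigcup_jA_j$. Let $\zeta'$ and $\zeta''$ be the restrictions of $\zeta$ to $S$ and to its complement, so that $V(\zeta)=V(\zeta')V(\zeta'')$. Write $\alpha^{(l)}=\alpha(\alpha+1)\cdots(\alpha+l-1)$. If $\mathcal M$ is the marginal likelihood, then $\Pi(\zeta)=V(\zeta)/(\alpha^{(n)}\mathcal M)$.

Summing the joint density over the old labels in $S$ produces the factor $p_\rho(x_S)$. Given $\rho$, the event $S_s=S$ has probability at most $2/\binom ns$ and forces \eqref{eq:good}. Integrating over the prior of $\rho$ gives
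\[
\Pr\big(S_s=S,\ z|_{S^c}=\zeta''\big)\le\frac{4ne^\Delta q(x_S)}{\binom ns}\cdot\frac{V(\zeta'')}{\alpha^{(n-s)}\mathcal M}.
\]
A multinomial probability is at most one, so $\prod_jw_j^{|A_j|}\le\prod_j|A_j|!/s!$. The specified new labels on $S$ therefore have probability
\[
\frac1{q(x_S)}\prod_jw_j^{|A_j|}\prod_{i\in A_j}\varphi_{\theta_j}(x_i)\le\frac{(nB\max\{1,1/\alpha\})^m\,V(\zeta')}{s!\,q(x_S)} .
\]
Multiply the two bounds and use
\[
\frac{\alpha^{(n)}}{\alpha^{(n-s)}\binom ns s!}=\prod_{l=n-s}^{n-1}\frac{\alpha+l}{l+1}\le(en)^\alpha .
\]
This gives $\Lambda\le4ne^\Delta(en)^\alpha(2n^2B\max\{1,1/\alpha\})^m$. Insert it in \eqref{eq:flow}. \qed

\emph{Proof Cor.~\ref{cor:conj}.} Let $\bar x_A$ be the mean of block $A$. For every $\theta_j$,
\[
\frac{M(A)}{\prod_{i\in A}\varphi_{\theta_j}(x_i)}\ge\int e^{-|A|\,|\theta-\bar x_A|^2/2}\,H(d\theta)\ge(1+n\sigma^2)^{-d/2}e^{-D^2/(2\sigma^2)}.
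\]
So we may take $\log B\le C(D^2+\log n)$.

A nonparametric maximum likelihood estimator $\hat q=p_{\hat\rho}$ exists and is a finite mixture. It satisfies $\sum_i\varphi_\theta(x_i)/\hat q(x_i)\le n$ for all $\theta$, with equality at its atoms \cite{lindsay}. The atoms are critical points of this sum and hence lie in the convex hull of the data. For $d=1$ there are at most $C(1+D^2)$ of them \cite{PW}. Theorem~\ref{th:gen} with $\Delta=0$ gives the first bound.

For general $d$ and $|\theta|,|x|\le D$, we have $\varphi_\theta(x)/\varphi_0(x)=e^a$ with $a=\theta\cdot x-|\theta|^2/2$ and $|a|\le2D^2$. On this range, the Taylor polynomial of $e^a$ of some degree $l\le C(D^2+\log n)$ has error at most $e^{-2D^2}/(4n)$. By Carath\'eodory's theorem, some probability measure on $\{|\theta|\le D\}$ with at most $(2l+1)^d$ atoms has the same moments as $\hat\rho$ up to degree $2l$. Its mixture $q$ satisfies $q(x_i)\ge(1-\frac1{2n})\hat q(x_i)$ for all $i$. Theorem~\ref{th:gen} with $\Delta=1$ gives the second bound. \qed

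\emph{Proof Th.~\ref{th:poinc}.} Subtract a constant so that $\int F\,d\nu=0$. Along a path of Lemma~\ref{lem:near}, the chain rule and Cauchy--Schwarz give
\[
F(G)^2\le2F(G_{s_r})^2+C\int_0^{s_r}|\nabla F|^2(G_s)\,\frac{ds}{\sqrt{su}} .
\]
Since $u\ge\varepsilon_0\lambda^{-1/2}$, splitting at $s=1/2$ shows that $\int_0^{s_r}u^{-\beta}e^{-c\lambda s}(su)^{-1/2}ds\lesssim\lambda^{-1/2}$. By \eqref{eq:dens} and Lemma~\ref{lem:core},
\[
\int_{S_r}F^2dP\lesssim\lambda^{\beta/2}e^{-c\lambda}\int_{\cC_{b/2}}F^2dP+\lambda^{-1/2}\int|\nabla F|^2dP\lesssim\lambda^{-1/2}\int|\nabla F|^2dP .
\]
This is summable over $\lambda=4^i$. Under $P$, $F$ is independent of $|G|$, and $P(1/2\le|G|\le2)\ge1/2$. Adding Lemma~\ref{lem:far} therefore yields
\[
\tfrac12\int F^2dP\le C\int|\nabla F|^2dP+Ce^{-cn}\int F^2dP .
\]
For large $n$ the last term is absorbed into the left side. \qed

\emph{Proof Th.~\ref{th:comp}.} Let $a_i=(\sqrt{g_c\varphi_{\theta_c}(x_i)})_c\in\ell^2$, let $e_i=a_i/|a_i|$, and let $e=e_1\otimes\dots\otimes e_n$. View $f$ as a bounded multiplication operator on $\ell^2$ of the label sequences. Then $F=\langle fe,e\rangle$ is a smooth function of $(a_1,\dots,a_n)$. By \eqref{eq:env},
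\[
|\d e_i|^2\le|\dot a_i|^2/|a_i|^2\le e^{C(1+|x_i|)}|\dot G|^2/|G|,
\]
where $\d e_i$ denotes the derivative $\dot e_i$ along the path. Each $a_i$ is absolutely continuous along an admissible path, so $F$ is regular.

Since $\dot e_i\perp e_i$, we have $\dot e\perp e$ and $|\dot e|^2=\sum_i|\dot e_i|^2$. Therefore
\[
|\dot F|^2=4\langle(f-F)e,\dot e\rangle^2\le4\Var(f\mid G)\,|\dot e|^2\le Cn\Var(f\mid G)\,|\dot G|^2/|G| .
\]
Taking the supremum over variations of finitely many atoms gives $|\nabla F|^2\le Cn\Var(f\mid G)/|G|$. Finally, $|G|$ is independent of $\rho$, and $\E|G|^{-1}=n/(n+\alpha-1)\le2$. \qed

\end{document}
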